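# A Short Proof of the Separation Theorem for Team Identification of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of learning machines succeeds on a language if a prescribed number of its members identify the language from positive data. Jain and Sharma proved that the power of a team is not determined by its success ratio. If $k\ge2$, $j$ is even, and $j$ does not divide $i$, then some class of languages can be identified by $j$ out of $jk$ machines but not by $i$ out of $ik$ machines. Consequently, identification with probability $1/k$ is strictly more powerful than team identification with ratio $1/k$.

This paper gives a short, self-contained proof of the full theorem. One test, applied repeatedly, settles the ratio $1/2$, and an elementary reduction gives the other ratios. No recursion theorem is used.

Key Words and Phrases: Inductive Inference, Team Learning, Probabilistic Learning

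## 1 Introduction

In Gold's model of language learning [5], a machine reads an enumeration of a recursively enumerable (r.e.) language and has to converge to a grammar for it. Let $\mathbf{Team}^m_n\mathbf{TxtEx}$ consist of the classes of languages that can be learned by $n$ machines of which at least $m$ must succeed. The main theorem of Jain and Sharma [6, Theorems 12–14] states that, for $k\ge 2$, even $j\ge2$, and $i$ not divisible by $j$,

$$\mathbf{Team}^{j}_{jk}\mathbf{TxtEx}-\mathbf{Team}^{i}_{ik}\mathbf{TxtEx}\neq\emptyset .$$

We prove this theorem together with its consequences for anomalies and for probabilistic machines [6, Corollaries 11–13]. The proof is simpler than the original in three respects.

(a) For ratio $1/2$, one test and one counting argument replace three separate diagonalization procedures. All pairs $i,j$ are treated at once. In [6] the case $j=2i$ is written out and the general case is sketched.

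(b) The languages do not contain their own grammars. This removes the operator recursion theorem and the bookkeeping for coded grammars.

(c) The passage from ratio $1/k$ to ratio $1/(k+1)$ is a direct reduction that applies to any class. It replaces a second stage construction [6, Theorem 7], which requires the first diagonalization to hold in a strengthened, uniform form.

Section 2 reviews earlier work and explains the idea. Sections 3 and 4 fix notation and definitions. The proofs are in Section 5.

## 2 Discussion

Teams that learn computable functions were studied by Smith [10]. By the results of Pitt [7] and of Pitt and Smith [8], their power depends only on the success ratio and equals that of probabilistic machines. The theorem of Jain and Sharma shows that both statements fail for languages. Ambainis [1] surveys these results, and Charikar, Pabbaraju and Tewari [3] study the related model in which one learner outputs a list of guesses. We know of no earlier proof of the theorem other than that of Jain and Sharma.

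The underlying strategy of our proof is theirs. We maintain $j$ sets and wait until $i$ of the $2i$ opposing machines stop changing their conjectures. Suppose a number lies in only $x$ of our sets, but in at least $ix/j$ of the languages those machines conjecture. Omitting that number from the target language then costs the opponent proportionally at least as much as it costs us. Temporary substitutes for the lost sets are used to make $x$ smaller. When $x=1$, the opponent loses $\lceil i/j\rceil$ machines, and it can afford this only if $j$ divides $i$.

In [6], starting this descent, continuing it, and finishing it are three different procedures. Here they are the same test: arrange $j$ sets in blocks of length $x$, and give each block one new element of its own. The resulting languages are finite, so our remaining $j-x$ machines need only conjecture the data they have seen. Our machines follow the construction by simulating it, and the witnessing class is simply the class they identify.

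Several smaller ingredients are also known. Lemma 1 is a team version of the locking argument of Blum and Blum [2]; compare Fulk [4] and the proof of [6, Proposition 1]. Lemma 2 rests on Gold's argument that a learner for an infinite language fails on some of its subsets [5]. That argument is iterated for lists in [3]. Labelling a language by the index of the opposing team is a standard device, as is removing anomalies by cylindrification. Corollary 3 is derived as in [6, Corollary 11].

## 3 Notation

$N$ is the set of natural numbers, including $0$, and $[m\,..\,n]=\{u\in N\mid m\le u\le n\}$. For $U\subseteq N$, let $U_{<b}=\{u\in U\mid u<b\}$. We write $\langle u,v\rangle$ for the Cantor pairing function, so $u\le\langle u,v\rangle$, and $A\times B$ for $\{\langle u,v\rangle\mid u\in A,\ v\in B\}$.

$W_g$ is the r.e. set with index, or *grammar*, $g$ in a fixed acceptable numbering. We use the s-m-n theorem [9] tacitly: a grammar for a set can be computed from a procedure that enumerates it.

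The letters $\sigma,\tau,\rho$ denote finite sequences of numbers and pause symbols $\#$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *over* $U$ if $\mathrm{content}(\sigma)\subseteq U$.

## 4 Definitions

### 4.1 Language Identification

A *text* for $L$ is an infinite sequence of numbers and pause symbols whose set of numbers is $L$. A *machine* is a total computable map from finite sequences to grammars.

**Definition 1** A machine *identifies* a text for $L$ if its outputs on the initial segments of the text converge to a grammar for $L$. It does so *with $a$ anomalies* if they converge to a grammar for a set that differs from $L$ in at most $a$ elements.

### 4.2 Team Identification

**Definition 2** A team of machines $\mathbf M_1,\dots,\mathbf M_n$, with repetitions allowed, *$(m,n)$-identifies* $L$ if every text for $L$ is identified by at least $m$ members. A class $\mathcal L$ belongs to $\mathbf{Team}^m_n\mathbf{TxtEx}$ if one team $(m,n)$-identifies every $L\in\mathcal L$. Allowing $a$ anomalies gives $\mathbf{Team}^m_n\mathbf{TxtEx}^a$.

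We refer to the members of a team by their subscripts.

**Definition 3** A sequence $\sigma$ over $U$ *stabilizes* a set $Z$ of members *on* $U$ if $\mathbf M_z(\tau)=\mathbf M_z(\sigma)$ for every $z\in Z$ and every extension $\tau$ of $\sigma$ over $U$.

If $U$ is decidable and a sequence over $U$ does not stabilize $Z$ on $U$, an effective search finds a witness to this fact.

### 4.3 Probabilistic Identification

**Definition 4** [7] A class $\mathcal L$ belongs to $\mathbf{Prob}^p\mathbf{TxtEx}$ if some machine with access to a fair coin identifies each text for each $L\in\mathcal L$ with probability at least $p$.

## 5 Results

**Theorem 1** *Let $j\ge2$ be even and let $k\ge2$. There is a class $\mathcal L_{j,k}$ of nonempty r.e. languages such that, for every $i\ge1$,*

$$\mathcal L_{j,k}\in\mathbf{Team}^i_{ik}\mathbf{TxtEx}\iff j\text{ divides }i .$$

*A team that $(j,jk)$-identifies $\mathcal L_{j,k}$ can be computed from $j$ and $k$.*

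The first corollary is immediate. The other two are derived in Section 5.4.

**Corollary 1** *If $k\ge2$, $j\ge2$ is even, and $j$ does not divide $i$, then $\mathbf{Team}^j_{jk}\mathbf{TxtEx}-\mathbf{Team}^i_{ik}\mathbf{TxtEx}\ne\emptyset$.*

**Corollary 2** *Under the same hypotheses, $\mathbf{Team}^j_{jk}\mathbf{TxtEx}-\mathbf{Team}^i_{ik}\mathbf{TxtEx}^a\ne\emptyset$ for every $a\in N$.*

**Corollary 3** *For every $k\ge2$, $\bigcup_{i\ge1}\mathbf{Team}^i_{ik}\mathbf{TxtEx}$ is properly contained in $\mathbf{Prob}^{1/k}\mathbf{TxtEx}$.*

### 5.1 A Locking Lemma for Teams

**Lemma 1** *Suppose a team $(i,n)$-identifies $L$, and $\sigma$ is over $L$. Then some extension $\tau$ of $\sigma$ stabilizes on $L$ a set of $i$ members, all of which output grammars for $L$ on $\tau$.*

PROOF. Among the extensions of $\sigma$ over $L$, choose $\tau$ so that the set $S$ of members it stabilizes on $L$ is as large as possible. Every extension of $\tau$ over $L$ also stabilizes $S$, and hence stabilizes no other member. So it can be extended further, over $L$, to make any chosen member outside $S$ change its output.

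Starting from $\tau$, do this for each member outside $S$ in turn, append the next symbol of a fixed text for $L$, and repeat. The result is a text for $L$ on which only the members of $S$ converge. At least $i$ members identify this text. They lie in $S$, and their final outputs are their outputs on $\tau$. ∎

### 5.2 Team Language Identification with Success Ratio $\frac12$

**Proof of Theorem 1 for $k=2$.** Fix an even $j\ge2$. We describe a construction, then a team that follows it, and finally analyze an arbitrary opposing team.

**The construction.** Fix an effective enumeration of all lists of programs of positive even length. Given $e$, let $\mathbf M_1,\dots,\mathbf M_{2i}$ be the $e$-th list, and let $E=\{e,e+1,\dots\}$. Construction $e$ enumerates *primary sets* $A_1,\dots,A_j\subseteq E$, initially empty, and some auxiliary sets called *substitutes*. It runs the programs $\mathbf M_z$ only inside searches, so it is effective even if they are not total.

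A number is *fresh* if it exceeds $e$ and every number handled so far, including the entries of the sequences under consideration. The enumeration of finitely many elements is never interrupted.

There is one stage for each pair $(\sigma,Z)$, where $\sigma$ is over $E$ and $Z\subseteq[1\,..\,2i]$ has $i$ elements. The stages are taken in a fixed effective order. Within stage $(\sigma,Z)$, write

$$G_z=W_{\mathbf M_z(\sigma)}\qquad(z\in Z),$$

with $G_z=\emptyset$ if $\mathbf M_z(\sigma)$ is undefined. These $i$ sets are always counted with multiplicity.

Let $X\subseteq[1\,..\,j]$ satisfy $1\le\mathrm{card}(X)\le j/2$, and let $m\in N$. The pair $(X,m)$ is *heavy* at a given moment if

- $m$ has not yet been enumerated into any $A_t$ with $t\notin X$, and
- $m$ belongs to at least $i\cdot\mathrm{card}(X)/j$ of the sets $G_z$.

The first condition is decidable at each moment and the second is r.e. We can therefore search for a currently heavy pair in such a way that the search succeeds if some pair of the required size stays heavy forever.

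> **Begin stage $(\sigma,Z)$**
>
> 1. Choose a fresh $c$ and enumerate $E_{<c}$ into every $A_t$. Set $X=[1\,..\,j/2]$ and $U=E$.
> 2. Run rounds as described below. In parallel, search for a witness that $\sigma$ does not stabilize $Z$ on $E$. If one is found, abandon the current round and go to the next stage.
>
> **End stage**

> **Begin round**
>
> Let $x=\mathrm{card}(X)$ and $y=\lceil ix/j\rceil$. The sets $A_t$ with $t\in X$ receive nothing in this round. Create $x$ new, empty substitutes and call them $C_1,\dots,C_x$. Call the $j-x$ primary sets $A_t$ with $t\notin X$ by the names $C_0$ and $C_{x+1},\dots,C_{j-1}$. Run steps R1 and R2 in parallel.
>
> R1. Go through all pairs $(\tau,Y)$, where $\tau$ is an extension of $\sigma$ over $U$ and $Y\subseteq[1\,..\,2i]-Z$ has $y$ elements. For each pair in turn:
>
> - choose a fresh $b$, and write $F_w=U_{<b}\cup\{b+w\}$ for $w<j$;
> - enumerate $F_{\lfloor p/x\rfloor}$ into $C_p$, for each $p<j$;
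> - wait for a witness that $\tau$ does not stabilize $Y$ on $U$.
>
> R2. Search for a heavy pair $(X',m)$. Except in the first round of the stage, require $\mathrm{card}(X')<x$. If such a pair is found, end this round and begin a new one with $X=X'$ and $U=E-\{m\}$.
>
> **End round**

Throughout every round,

$$\min U=e,\qquad \sigma\text{ is over }U,\qquad\text{all the sets }C_p\text{ and }F_w\text{ are subsets of }U. \tag{1}$$

This is clear when $U=E$. If the round was begun by a heavy pair $(X,m)$, then at its start $m$ lies in no $C_p$. The primary set $C_0$ includes $\{e\}\cup\mathrm{content}(\sigma)$ by step 1, so $m$ is none of these numbers. Finally, $b>m$ by freshness.

**The team.** On input $\rho$, each of our $2j$ machines computes $e=\min\mathrm{content}(\rho)$ and simulates construction $e$ for as many steps as $\rho$ has entries. (If the content is empty, it outputs $0$.) For $1\le p\le j$:

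- $\mathbf Q_p$ outputs a grammar for $A_p$ that depends only on $e$ and $p$.
- If the latest round begun has $x\ge p$, then $\mathbf R_p$ outputs a grammar for the substitute $C_p$ that depends only on $e$, $p$ and that round. Otherwise $\mathbf R_p$ outputs a canonical grammar for the finite set $\mathrm{content}(\rho)$.

Let $\mathcal L_{j,2}$ be the class of all nonempty languages that this team $(j,2j)$-identifies. The team is computable from $j$. If $j$ divides $i$, taking $i/j$ copies of each member shows that $\mathcal L_{j,2}\in\mathbf{Team}^i_{2i}\mathbf{TxtEx}$.

**The analysis.** Conversely, suppose $\mathbf M_1,\dots,\mathbf M_{2i}$ is a team that $(i,2i)$-identifies $\mathcal L_{j,2}$. Let $e$ be its index, and consider construction $e$. We show that $j$ divides $i$.

Some stage never ends. Otherwise step 1 makes every $A_t$ equal to $E$, so the machines $\mathbf Q_p$ put $E$ in $\mathcal L_{j,2}$. But then Lemma 1 supplies a pair $(\sigma,Z)$ whose stage cannot end.

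Let $(\sigma,Z)$ be the stage that never ends, so that $\sigma$ stabilizes $Z$ on $E$. From its second round onward, $x$ decreases whenever a round ends. Hence there is a last round, in which R2 never succeeds. All notation now refers to this round.

On any text for a language $L$ with least element $e$, some $j$ of our machines converge to grammars for $C_0,\dots,C_{j-1}$, respectively. The other $j-x$ machines $\mathbf R_{x+1},\dots,\mathbf R_j$ identify the text if $L$ is finite. Thus, for such $L$,

$$L\in\mathcal L_{j,2}\ \text{ if $L$ equals all the $C_p$, or if $L$ is finite and equals at least $x$ of them.} \tag{2}$$

**Claim.** *At least one of the following holds.*

*(a) More than $i-y$ of the $G_z$ equal $U$.*

*(b) Step R1 makes a last choice of $b$. For this choice and every integer $r$ with $2\le r\le j/x$, at least $(r-1)y$ of the $G_z$ are among $F_0,\dots,F_{r-1}$.*

*Case 1: Every wait in R1 ends.* There are infinitely many pairs $(\tau,Y)$, so $b$ grows without bound. By (1), every $C_p$ equals $U$, and so $U\in\mathcal L_{j,2}$ by (2). Lemma 1 gives an extension $\tau$ of $\sigma$ that stabilizes on $U$ a set of $i$ members, all with grammars for $U$. Fewer than $y$ of these members lie outside $Z$, since otherwise some wait would never end. So more than $i-y$ lie in $Z$. Their outputs on $\tau$ and on $\sigma$ agree, which gives (a).

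*Case 2: R1 waits forever at $(\tau,Y)$.* By (1) and the freshness of $b$, we have $C_p=F_{\lfloor p/x\rfloor}$ for all $p<j$. Each of the distinct finite sets $F_0,\dots,F_{r-1}$ therefore equals $x$ of the $C_p$, and belongs to $\mathcal L_{j,2}$ by (2).

Each of these sets has a text extending $\tau$, because $\tau$ is over $U_{<b}$. On that text, the members of $Z\cup Y$ keep the outputs they give on $\tau$. Only $i-y$ members lie outside $Z\cup Y$, so at least $y$ members of $Z\cup Y$ output a grammar for that set on $\tau$. Over the $r$ sets, this accounts for $ry$ distinct members. At most $y$ of them lie in $Y$, which gives (b). The claim is proved.

We now apply the claim three times.

*The last round is not the first round of the stage.* Suppose it is, so that $U=E$, $x=j/2$ and $y=\lceil i/2\rceil$. The number $c$ chosen in step 1 lies in $U$ and in every $F_w$. By (a), or by (b) with $r=2$, it lies in at least $i/2$ of the $G_z$. It never enters an $A_t$ with $t\in X$. Hence $([1\,..\,j]-X,\,c)$ stays heavy forever and R2 succeeds, a contradiction.

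The last round was therefore begun by a heavy pair $(X,m)$. At least $y$ of the $G_z$ contain $m$, and $m\notin U$. Thus

$$\text{at most $i-y$ of the $G_z$ are subsets of $U$.} \tag{3}$$

This excludes (a), so (b) holds.

*The last round has $x=1$.* Suppose $x\ge2$. The number $b$ lies in exactly one primary set, namely $C_0$. The number $b+1$ lies in exactly $x-1$ primary sets, namely $C_{x+1},\dots,C_{2x-1}$. Since R2 never succeeds, fewer than $i/j$ of the $G_z$ contain $b$, and fewer than $i(x-1)/j$ contain $b+1$. So fewer than $ix/j\le y$ of them equal $F_0$ or $F_1$. This contradicts (b) with $r=2$.

*The number $j$ divides $i$.* Since $x=1$, we may take $r=j$ in (b). By (1) and (3), $(j-1)y\le i-y$. This says that $j\lceil i/j\rceil\le i$, so $j$ divides $i$. ∎

### 5.3 Team Language Identification with Success Ratio $\frac1k$, $k>2$

For a language $L$, a number $b$, and a class $\mathcal L$, define

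$$L^{b}=N_{<b}\cup\{u+b+1\mid u\in L\},\qquad \mathcal L^+=\{N\}\cup\{L^b\mid L\in\mathcal L,\ b\in N\}.$$

The least number missing from $L^b$ is $b$.

**Lemma 2** *For $1\le i\le n$, we have $\mathcal L\in\mathbf{Team}^i_n\mathbf{TxtEx}$ if and only if $\mathcal L^+\in\mathbf{Team}^i_{n+i}\mathbf{TxtEx}$. A team for $\mathcal L^+$ can be computed from $i$ and a team for $\mathcal L$.*

PROOF. Given a team for $\mathcal L$, replace each member $\mathbf M$ by the following machine. On input $\rho$, it finds the least $b\notin\mathrm{content}(\rho)$. It changes each entry $u>b$ to $u-b-1$ and every other entry to $\#$. It applies $\mathbf M$ to the result, obtaining $g$, and outputs a grammar for $(W_g)^b$ computed from $g$ and $b$. On a text for $L^b$, the value of $b$ is eventually correct, and from then on $\mathbf M$ is applied to initial segments of one fixed text for $L$. So at least $i$ of the new machines succeed. To cover $N$, add $i$ machines that always output a fixed grammar for $N$.

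Conversely, suppose a team $(i,n+i)$-identifies $\mathcal L^+$. By Lemma 1, there are a sequence $\tau$ and $i$ members that output grammars for $N$ on every extension of $\tau$. Fix $b$ larger than all numbers in $\tau$. Given a text for $L\in\mathcal L$, add $b+1$ to each of its numbers, and put $\tau,0,1,\dots,b-1$ in front. The result is a text for $L^b\ne N$ that extends $\tau$, so at least $i$ of the other $n$ members identify it. Run those $n$ members on this text, and convert each output $g$ to a grammar for $\{u\mid u+b+1\in W_g\}$. This gives a team that $(i,n)$-identifies $\mathcal L$. ∎

**Proof of Theorem 1 for $k>2$.** Define $\mathcal L_{j,k+1}=(\mathcal L_{j,k})^+$ for $k\ge2$. Its languages are again nonempty and r.e. The theorem follows by induction on $k$, using Lemma 2 with $n=ik$. ∎

### 5.4 Anomalies and Probabilistic Identification

**Proof of Corollary 2.** Let $\mathcal L=\{L\times N\mid L\in\mathcal L_{j,k}\}$. To $(j,jk)$-identify $\mathcal L$, give the first coordinates of the data to the team for $\mathcal L_{j,k}$, and convert each output $g$ to a grammar for $W_g\times N$.

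Suppose a team $(i,ik)$-identifies $\mathcal L$ with $a$ anomalies. Given a text $T$ for $L\in\mathcal L_{j,k}$, feed this team the text for $L\times N$ whose entry at position $\langle s,v\rangle$ is $\langle T(s),v\rangle$, or $\#$ if $T(s)=\#$. Convert each output $g$ to a grammar for

$$\{u\mid \langle u,v\rangle\in W_g\text{ for more than $a$ values of }v\}.$$

This set equals $L$ whenever $W_g$ differs from $L\times N$ in at most $a$ elements. Hence $\mathcal L_{j,k}\in\mathbf{Team}^i_{ik}\mathbf{TxtEx}$, contrary to Theorem 1. ∎

**Proof of Corollary 3.** A probabilistic machine can choose uniformly among $n$ machines. With each input symbol, it flips $n$ coins to obtain a number below $2^n$, until it obtains one below $n$. This happens with probability $1$. It outputs $0$ until then, and afterwards simulates the chosen machine on the whole input. This proves the inclusion.

For strictness, let

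$$\mathcal L=\{\{j\}\times L\mid j\ge2\text{ is even and }L\in\mathcal L_{j,k}\}.$$

A probabilistic machine reads $j$ from the first number in its text, computes the team for $\mathcal L_{j,k}$, and chooses one of the $jk$ members uniformly. It runs that member on the second coordinates of the data, and converts each output $g$ to a grammar for $\{j\}\times W_g$. Thus $\mathcal L\in\mathbf{Prob}^{1/k}\mathbf{TxtEx}$.

Suppose a team $(i,ik)$-identifies $\mathcal L$. Attaching the first coordinate $2i$ to the data, and projecting the conjectured sets to their second coordinates, gives a team that $(i,ik)$-identifies $\mathcal L_{2i,k}$. This contradicts Theorem 1, because $2i$ does not divide $i$. ∎

## 6 Conclusions

The separation theorem of Jain and Sharma follows from a locking lemma, one repeated test, and a reduction. The proof also shows where each hypothesis enters. Evenness of $j$ is needed only in the first round of a stage, where both $X$ and its complement must have at most $j/2$ elements. Divisibility enters the lower bound only through the final inequality $j\lceil i/j\rceil\le i$.

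Jain and Sharma ask whether the separation persists when the opposing team is allowed an arbitrary finite number of anomalies. The present proof does not answer this question, since the sets $F_w$ differ from one another only finitely.
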